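# Staircase LoRA: How Fast Can an Adapter Match Full Fine-Tuning?

Claude

*Autonomous unpublished manuscript*

## Abstract

The prediction alignment problem of Zheng and Proutiere asks for the LoRA initialization whose converged predictions are closest to those of full fine-tuning. Under Kronecker-factored curvature, its value is zero once the adapter rank $r$ reaches half the rank $k$ of the whitened gradient. We ask which initialization aligns *fastest*, as measured by the squared alignment error summed over $N$ gradient steps. A mode with input time scale $\sigma$ and output time scale $\tau$ takes about $\sigma\tau$ steps under full fine-tuning. We show that, in the cumulative error, LoRA can replace this product by $\min(\sigma,\tau)$ and can do no better. Rank $\Theta(k\log N)$ is sufficient for this, and necessary in the worst case. For rank-one tasks, we determine the optimal error for every curvature spectrum, up to a factor polynomial in $r$. For power-law tasks of any rank, we find the exact exponent of $N$, which strictly improves with $\lfloor 2r/k\rfloor$. At $r=k$, the optimum is already polynomially better than both full fine-tuning and Curvature-Guided LoRA. The optimal exponents are unchanged when the adapter is not linearized.

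## 1 Introduction

LoRA [2] adapts a pretrained weight matrix through a product $BA$ of two thin factors, and its behavior depends strongly on where these factors start. Zheng and Proutiere [1] proposed to choose the starting point so that the converged LoRA predictions are as close as possible to those of full fine-tuning (FFT). They solved this problem for the squared loss, in the Neural Tangent Kernel (NTK) regime and with K-FAC curvature [5]. The optimal error is the singular value tail, beyond index $2r$, of a whitened gradient $F$. Their algorithm, CG-LoRA, is built from the singular vectors of $F$.

This objective sees only the end of training. When $F$ has rank $k\le 2r$, a continuum of initializations has zero error, additional rank appears useless, and the curvature eigenvalues disappear from the optimal value. Yet these eigenvalues decide how long training takes. We therefore ask: *Which initialization reaches the predictions of full fine-tuning fastest, and how much speed does each additional unit of rank buy?*

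The answer depends on how the work is divided between the factors. Training $A$ is slowed by flat input directions, and training $B$ is slowed by flat output directions. Each entry of $F$ should go to the factor that learns it faster. This division is triangular, and triangular matrices have high rank, so an adapter of bounded rank must approximate the triangle by a staircase. Our contributions are as follows.

(a) We reduce finite-horizon alignment to a static splitting problem (Proposition 4.3). We prove a speed limit valid at every rank, even for adapters that are replaced during training. A single adapter of rank $O(k\log N)$ attains it, and this order of rank cannot be improved (Theorem 4.4).

(b) At a given rank, we bound the optimal error from both sides by one explicit minimax formula (Theorem 4.6). The lower bound covers all initializations, and the upper bound is achieved by a staircase initialization. Restoring the bilinear term neglected in [1] changes the optimum by at most a logarithmic factor (Theorem 5.1).

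(c) For power-law tasks with input and output exponents $a,b\in(0,1)$, the optimal cumulative error at rank $r=mk$ has order $N^{\zeta}$, where
$$
\zeta=\frac{(1-a)(1-b)}{1+q+\dots+q^{m-1}},\qquad q=\frac{ab}{(1-a)(1-b)} .
$$
The exponent of FFT is at least $1-\min(a,b)$. That of CG-LoRA at $r=k$ is at least $1-\max(a,b)$, however its factors are scaled (Section 6).

**Notation.** We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $s_1(M)\ge s_2(M)\ge\cdots$ for the singular values of $M$. The operator $\operatorname{vec}$ stacks columns, and $M^\dagger$ is the pseudo-inverse. The columns of $\operatorname{orth}(M)$ are an orthonormal basis of $\operatorname{col}(M)$, padded with zero columns to width $r$.

## 2 Related work

**Low-rank adaptation.** LoRA-GA [3] and LoRA-One [4] initialize the factors from the singular vectors of the loss gradient. The closest work to ours is [1], from which we take the model, the K-FAC assumption and the whitened gradient. It reports faster convergence in experiments, but its guarantees concern the limit of training and the first update. Liu and Ghezelbash [6] vary the strength of the whitening and find empirically that the best choice depends on the task. Ye et al. [7] derive whitened frozen bases from a rank-constrained quadratic objective. Li et al. [8] show that $2r$ is the largest update rank reachable from an initialization that preserves the pretrained weights.

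**Dynamics of LoRA.** The kernel description of LoRA appears in [9]. LoRA-One [4] proves linear convergence for isotropic inputs, and small preconditioners remove the dependence on the conditioning of the target [4, 10]. Castin et al. [11] relate the asymptotic rate to the balance of the limiting factors. Outside LoRA, factorization is known to act as a preconditioner [12], and feature learning can improve scaling exponents [13]. We know of no earlier result that determines the best finite-horizon error over all initializations of a given rank.

**Techniques.** The comparison of early stopping with ridge regression is classical [14, 15], and the large-initialization limit is that of [16]. Our $O(k\log N)$ upper bound is of the same nature as the low-rank approximability of solutions of Sylvester equations [17]. Partitions by alternating thresholds appear in auctions with bounded communication [18]. Here the competitors are arbitrary low-rank matrices, and the main task is to show that they cannot substantially beat such partitions.

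## 3 Model and objective

Let $f(W;X)$ be the vector of model outputs on the training inputs, as a function of one matrix $W\in\mathbb R^{d_{\rm out}\times d_{\rm in}}$. Let $J$ be its Jacobian at the pretrained matrix $W_0$, and let $Z=Y-f(W_0;X)$ be the residual. In the NTK regime, the squared loss of an update $\Delta$ is
$$
\mathcal L(\Delta)=\tfrac12\|J\operatorname{vec}\Delta-Z\|_2^2 .
$$
FFT converges to $\operatorname{vec}\Delta^\star=J^\dagger Z$.

### 3.1 Parameter-efficient fine-tuning

Fix $A_0\in\mathbb R^{r\times d_{\rm in}}$ and $B_0\in\mathbb R^{d_{\rm out}\times r}$. As in [1], training starts at $W_0$ and the update is $\Delta=B_0\,\Delta A+\Delta B\,A_0$. The corresponding Jacobian is
$$
J_{A_0,B_0}=J\,\big(I\otimes B_0\quad A_0^\top\otimes I\big).
$$
We run gradient descent on $(\Delta A,\Delta B)$ from zero. A step size $\gamma>0$ is *admissible* if $\gamma\|J_{A_0,B_0}\|_2^2\le1$. The LoRA scaling factor, and unequal learning rates for the two factors, can be absorbed into $(A_0,B_0,\gamma)$.

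### 3.2 Objective: the finite-horizon alignment problem

Let $\Delta_t$ be the update after $t$ steps. The gap to the converged FFT predictions is $e_t=J\operatorname{vec}(\Delta^\star-\Delta_t)$. For an integer $N\ge2$, define
$$
\mathcal R_N=\sum_{t=0}^{N-1}\|e_t\|_2^2,\qquad 
\mathcal R_N^\star(r)=\inf_{A_0,\,B_0,\ \gamma\text{ admissible}}\mathcal R_N .
$$
Since $\|e_t\|_2^2=2(\mathcal L(\Delta_t)-\mathcal L(\Delta^\star))$, the quantity $\mathcal R_N$ is twice the area under the excess-loss curve. The errors are nonincreasing, so $\|e_{N-1}\|_2^2\le\mathcal R_N/N$. For a fixed initialization, $\mathcal R_N/N$ tends to the square of the objective of [1] as $N\to\infty$.

## 4 Solving the Finite-Horizon Alignment Problem

All proofs are in Appendix B.

### 4.1 K-FAC time scales and the splitting problem

**Assumption 4.1.** $J^\top J=S\otimes T$ for nonzero positive semidefinite matrices $S$ and $T$.

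Rescaling $W$ and the step size, we take $\|S\|_2=\|T\|_2=1$. Every such pair occurs, with both the NTK and K-FAC approximations exact: take $f(W;h)=T^{1/2}Wh$ and inputs with $\sum_ih_ih_i^\top=S$.

Let $S=U_SD_SU_S^\top$ and $T=U_TD_TU_T^\top$ be thin SVDs, and set
$$
\mathcal W(\Delta)=D_T^{1/2}U_T^\top\Delta\,U_SD_S^{1/2},\qquad 
\tilde A=A_0U_SD_S^{1/2},\qquad \tilde B=D_T^{1/2}U_T^\top B_0 .
$$
Then $\|J\operatorname{vec}\Delta\|_2=\|\mathcal W(\Delta)\|_F$. The matrix $F=\mathcal W(\Delta^\star)$ is, up to sign, the whitened gradient of [1]. We assume $F\ne0$ and write $\varepsilon_k^2=\sum_{i>k}s_i^2(F)$.

**Definition 4.2.** The *time scales* of column $j$ and row $i$ are $\sigma_j=1/(D_S)_{jj}\ge1$ and $\tau_i=1/(D_T)_{ii}\ge1$. The *cost* of a pair of matrices $(F_1,F_2)$ is
$$
\mathcal C_N(F_1,F_2)=\sum_{i,j}\Big[\sigma_j(F_1)_{ij}^2+\tau_i(F_2)_{ij}^2+N(F-F_1-F_2)_{ij}^2\Big].
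$$
Let $\mathcal C_N^\star(r)$ be its minimum over matrices $F_1,F_2$ of rank at most $r$. An initialization *supports* the pair if $\operatorname{col}(F_1)\subset\operatorname{col}(\tilde B)$ and $\operatorname{col}(F_2^\top)\subset\operatorname{col}(\tilde A^\top)$.

Here $F_1$ is the part learned by training $A$, and $F_2$ is the part learned by training $B$. The remainder is not learned and is paid for at all $N$ steps.

**Proposition 4.3.** *(i) For every initialization and admissible step size, some supported pair satisfies $\mathcal C_N(F_1,F_2)\le2\mathcal R_N$.*

*(ii) Suppose that the nonzero columns of $\tilde B$ are orthonormal, and likewise for $\tilde A^\top$. Then $\gamma=1/2$ is admissible and gives $\mathcal R_N\le4\,\mathcal C_N(F_1,F_2)$ for every supported pair.*

*Hence $\frac12\mathcal C_N^\star(r)\le\mathcal R_N^\star(r)\le4\,\mathcal C_N^\star(r)$.*

### 4.2 The speed limit

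FFT with unit step size multiplies entry $(i,j)$ of the whitened residual by $1-1/(\sigma_j\tau_i)$ at each step. Its cumulative error is therefore within a factor $4$ of
$$
\sum_{i,j}F_{ij}^2\min(\sigma_j\tau_i,\,N).
$$
For LoRA, the relevant quantity is
$$
\mathcal M_N=\sum_{i,j}F_{ij}^2\min(\sigma_j,\,\tau_i,\,N).
$$

**Theorem 4.4.** *(i) Let $\Delta_0=0$ and*
$$
\Delta_{t+1}=\Delta_t-P_t\nabla\mathcal L(\Delta_t)-\nabla\mathcal L(\Delta_t)\,Q_t\qquad(0\le t<N-1),
$$
*where $P_t,Q_t$ are any matrices with $\|T^{1/2}P_tT^{1/2}\|_2\le1$ and $\|S^{1/2}Q_tS^{1/2}\|_2\le1$. Then $\mathcal R_N\ge\mathcal M_N/10$. Moreover, for every $r$,*
$$
\mathcal R_N^\star(r)\ge\max\{\mathcal M_N/10,\ N\varepsilon_{2r}^2\}.
$$

*(ii) Let $m\ge1$, $1\le k\le\operatorname{rank}(F)$ and $r\ge mk$. A single initialization of rank $r$, with $\gamma=1/2$, satisfies*
$$
\mathcal R_{N'}\le 8N^{1/(2m)}\mathcal M_{N'}+12N'\varepsilon_k^2\qquad\text{for all }N'\le N .
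$$

*(iii) For all $m,k\ge1$ and $N\ge2$, there are $S,T$ and $F$ of rank $k$ such that*
$$
\mathcal R_N^\star(r)\ge\frac{N^{1/(4m)}-1}{64}\,\mathcal M_N\qquad\text{for all }r\le mk .
$$

For a task of rank $k$, an adapter of rank $k\lceil\frac12\log_2N\rceil$ thus reaches the speed limit up to an absolute constant, at all horizons up to $N$ at once. By (iii), no rank $o(k\log N)$ does so for all tasks. The matrices in (i) may depend on the whole past, so the limit also applies to adapters that are merged and restarted.

### 4.3 The optimal error at a given rank

Now let $k=\operatorname{rank}(F)$, with thin SVD $F=U\Sigma V^\top$. The optimal error depends on how much of $U$ and $V$ lies in slow directions.

**Definition 4.5.** For $c\ge1$, let
$$
M_c=\operatorname{Diag}\big(\min(\sigma_j/c,1)\big),\qquad M'_c=\operatorname{Diag}\big(\min(\tau_i/c,1)\big).
$$
The *input profiles* $\phi_-(c)$ and $\phi_+(c)$ are the smallest and largest eigenvalues of $V^\top M_cV$. The *output profiles* $\psi_\pm(c)$ are those of $U^\top M'_cU$.

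Given two profiles $\phi,\psi$, put $\phi_l=\phi$ for odd $l$ and $\phi_l=\psi$ for even $l$, and define
$$
\Gamma_p(\phi,\psi)=\min_{1=c_0\le c_1\le\dots\le c_p=N}\ \max_{1\le l\le p}\ c_l\,\phi_l(c_l)\,\phi_{l-1}(c_{l-1}).
\tag{1}
$$
Let $\Lambda_p(\phi,\psi)$ be the smaller of $\Gamma_p(\phi,\psi)$ and $\Gamma_p(\psi,\phi)$ if $p$ is even, and the larger if $p$ is odd.

**Theorem 4.6.** *Let $p=\lfloor2r/k\rfloor\ge1$. Then*
$$
\frac{s_k^2(F)}{144\,p^2}\,\Lambda_p(\phi_-,\psi_-)\ \le\ \mathcal R_N^\star(r)\ \le\ 8p\,\|F\|_F^2\,\Lambda_p(\phi_+,\psi_+).
$$

For $k=1$, the lower and upper profiles coincide. The theorem then determines $\mathcal R_N^\star(r)$ within a factor $O(r^3)$, for every spectrum, dimension and horizon. For general $k$, the gap also depends on $\|F\|_F/s_k(F)$ and on the ratios $\phi_+/\phi_-$ and $\psi_+/\psi_-$. In the remaining case $p=0$, Theorem 4.4(i) gives $\mathcal R_N^\star(r)\ge Ns_k^2(F)$.

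**Remark 4.7.** Exact K-FAC is not essential. Suppose $\chi^{-1}S\otimes T\preceq J^\top J\preceq S\otimes T$, and keep the definition $F=\mathcal W(\Delta^\star)$. Then Proposition 4.3 and Theorem 4.6 hold with their lower bounds on the error divided by $\chi$. For any convex loss with Hessian at most $S\otimes T$ and a minimizer $\Delta^\star$, the initialization of Proposition 4.3(ii) gives
$$
\sum_{t=1}^N\big(\mathcal L(\Delta_t)-\mathcal L(\Delta^\star)\big)\le\mathcal C_N(F_1,F_2).
$$

## 5 The Staircase LoRA algorithm

### 5.1 Design choices

Fix thresholds $1=c_0\le\dots\le c_p=N$. The *sweep* of a matrix has stages $l=1,\dots,p$.

- At an odd stage, remove all remaining columns with $\sigma_j\le c_l$, and assign their remaining entries to $F_1$.
- At an even stage, remove all remaining rows with $\tau_i\le c_l$, and assign their remaining entries to $F_2$.

Entries left after stage $p$ are unassigned. Each stage assigns one submatrix. Sweeping a matrix of rank $k$ therefore gives $\operatorname{rank}F_1\le\lceil p/2\rceil k$ and $\operatorname{rank}F_2\le\lfloor p/2\rfloor k$. The *transposed sweep* starts with the rows instead, and has these two rank bounds exchanged.

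Theorem 4.4(ii) uses $p=2m$ and $c_l=N^{l/p}$. Theorem 4.6 uses a minimizer of (1), which can be found by bisection (Lemma B.1). For even $p$ it takes the better of the two sweeps. For odd $p$ it applies one sweep to each half of the singular triples.

### 5.2 Algorithm

Consider the sweep with $p=2m$, and let $U,V$ hold the top $k$ singular vectors of $F$. Let $U^{>c}$ be $U$ with the rows $\{i:\tau_i\le c\}$ set to zero. Define $V^{>c}$ in the same way from the $\sigma_j$. The initialization is
$$
\begin{cases}
B_0=U_TD_T^{-1/2}\operatorname{orth}\big(U,\ U^{>c_2},\ \dots,\ U^{>c_{2m-2}}\big),\\[2pt]
A_0^\top=U_SD_S^{-1/2}\operatorname{orth}\big(V^{>c_1},\ V^{>c_3},\ \dots,\ V^{>c_{2m-1}}\big),
\end{cases}
\tag{Staircase LoRA}
$$
with $\gamma=1/2$. It supports the pair obtained by sweeping the best rank-$k$ approximation of $F$. For $m=1$, it keeps the subspace that CG-LoRA chooses for $B_0$ and deletes the high-curvature directions from the one it chooses for $A_0$.

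### 5.3 Restoring the bilinear term

Actual LoRA runs gradient descent on $(A,B)\mapsto\mathcal L(BA-B_0A_0)$. Its subspaces move, which might conceivably compensate for a small rank. Let $g_t$ be the gradient at $(A_t,B_t)$, and let $\Delta_t=B_tA_t-B_0A_0$. Call a run *stable* if, for all $t<N$,
$$
\gamma\|J_{A_t,B_t}\|_2^2\le1,\qquad \mathcal L(\Delta_{t+1})\le\mathcal L(\Delta_t)-\tfrac\gamma4\|g_t\|_2^2 .
\tag{2}
$$
These are admissibility along the path and the usual sufficient-decrease condition. Let $\mathcal R_N^{\rm bil}(r)$ be the infimum of $\mathcal R_N$ over stable runs of rank $r$, from initializations of any scale.

**Theorem 5.1.** *Every stable run satisfies $\mathcal R_N\ge\mathcal M_N/10$, and*
$$
\frac{\mathcal R_N^\star(r)}{12+8\ln N}\le\mathcal R_N^{\rm bil}(r)\le16\,\mathcal R_N^\star(r).
$$

## 6 Comparison on Power-Law Tasks

### 6.1 Baselines

At $r=k=\operatorname{rank}(F)$, CG-LoRA with exact K-FAC factors takes $\tilde B=UQ_B$ and $\tilde A^\top=VQ_A$ for particular invertible matrices $Q_A,Q_B$.

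**Proposition 6.1.** *(i) FFT with step size $\gamma\le1$ satisfies*
$$
\mathcal R_N\ge\tfrac14\|F\|_F^2\,N\max\{\phi_-(N),\psi_-(N)\}.
$$
*(ii) In the model of Section 3.1, CG-LoRA with any $Q_A,Q_B$ and any admissible step size satisfies*
$$
\mathcal R_N\ge\tfrac1{30}\|F\|_F^2\,N\min\{\phi_-(N),\psi_-(N)\}.
$$

For example, take $S=T=\operatorname{Diag}(1,1/N)$ and $F=ww^\top$ with $w=(1,N^{-1/4})^\top$. Then $\phi_-(N)=\psi_-(N)=N^{-1/2}$, so both baselines have $\mathcal R_N\ge\sqrt N/30$. Assigning the first column of $F$ to $F_1$ and the second to $F_2$ costs at most $4$. A rank-one adapter therefore achieves $\mathcal R_N\le16$.

### 6.2 Exact exponents

Suppose that, for some $a,b\in(0,1)$ and $\omega\ge1$,
$$
\omega^{-1}c^{-a}\le\phi_\pm(c)\le\omega c^{-a},\qquad \omega^{-1}c^{-b}\le\psi_\pm(c)\le\omega c^{-b}\qquad(1\le c\le N).
\tag{3}
$$
This is a source condition on each side of the layer. For $k=1$, the first condition holds when $\sigma_j=j^{\nu}$ and $V_j^2\propto j^{-1-\nu a}$, for some $\nu>0$ and in dimension at least $N^{1/\nu}$.

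**Corollary 6.2.** *Let $q=ab/((1-a)(1-b))$, and define*
$$
\frac1{\zeta_p}=\frac{1}{(1-a)(1-b)}\sum_{i=0}^{\lfloor p/2\rfloor-1}q^i\ +\ \mathbf 1\{p\text{ odd}\}\,\frac{q^{\lfloor p/2\rfloor}}{1-\min(a,b)} .
$$
*Under (3), with $p=\lfloor2r/k\rfloor\ge1$,*
$$
\frac{s_k^2(F)}{144\,\omega^2p^2}\,N^{\zeta_p}\le\mathcal R_N^\star(r)\le8\,\omega^2p\,\|F\|_F^2\,N^{\zeta_p}.
$$

The exponents decrease strictly to $\max(1-a-b,0)$. They converge geometrically when $a+b\ne1$. On the line $a+b=1$ convergence is much slower, with $\zeta_{2m}=ab/m$. By Theorem 5.1, the bilinear dynamics have the same optimal exponents.

*Table 1: Exponent of $N$ in the cumulative error. Smaller is better.*

| $(a,b)$ | FFT | CG-LoRA, $r=k$ | Optimal, $r=k/2$ | Optimal, $r=k$ | Optimal, $r=2k$ | Limit $r\to\infty$ |
|---|---|---|---|---|---|---|
| $(1/3,1/2)$ | $\ge2/3$ | $\ge1/2$ | $2/3$ | $1/3$ | $2/9$ | $1/6$ |
| $(1/2,1/2)$ | $\ge1/2$ | $\ge1/2$ | $1/2$ | $1/4$ | $1/8$ | $0$ |
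| $(2/3,2/3)$ | $\ge1/3$ | $\ge1/3$ | $1/3$ | $1/9$ | $1/45$ | $0$ |

## 7 Conclusion

Rank $\lceil k/2\rceil$ suffices to match full fine-tuning eventually, but matching it at the best possible speed can require rank of order $k\log N$. The extra rank lets each factor take the modes that it learns faster. For power-law tasks, the resulting trade-off has a closed form.

Our results concern one layer and full-batch gradient descent, and we have not run experiments. As in [1], the initialization may depend on $F$, which already determines the FFT predictions. The upper bounds thus describe what the parameterization permits, and do not count the cost of computing $F$ and the curvature eigenbases. The lower bounds concern the cumulative error, not the error at one prescribed step. Two problems remain open: the optimal error at a prescribed step, and a sharp form of Theorem 4.6 when the singular directions of $F$ have very different profiles.

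## A Additional notations

For a pair $(F_1,F_2)$, write $E=F-F_1-F_2$ and
$$
\mathcal C=\mathcal C_N(F_1,F_2)=\|F_1D_S^{-1/2}\|_F^2+\|D_T^{-1/2}F_2\|_F^2+N\|E\|_F^2 .
$$
The cost is invariant under *transposition*, which replaces $(F,F_1,F_2,S,T)$ by $(F^\top,F_2^\top,F_1^\top,T,S)$.

Let $\Theta_L$ be the $L\times L$ matrix with ones on and below the diagonal and zeros above it. Its inverse is the identity minus a shift. Hence $\|\Theta_L^{-1}\|_2\le2$, and all singular values of $\Theta_L$ are at least $1/2$.

## B Proofs

### B.1 Proofs of Proposition 4.3 and Remark 4.7

For $\mu\in[0,1]$,
$$
\frac1{2(\mu+1/N)}\le\sum_{t<N}(1-\mu)^{2t}\le\min(N,1/\mu)\le\frac2{\mu+1/N}.
\tag{4}
$$
This is clear for $\mu=0$. Otherwise put $\mu'=1-(1-\mu)^2\in[\mu,2\mu]$. The sum equals $(1-(1-\mu')^N)/\mu'$, which gives the upper bounds. The lower bound follows from $(1-\mu')^N\le1/(1+N\mu')$.

Write $J_r=J_{A_0,B_0}$. The vector $e_0$ is the projection of $Z$ onto $\operatorname{col}(J)\supset\operatorname{col}(J_r)$, so $e_t=(I-\gamma J_rJ_r^\top)^te_0$. Applying (4) to the eigenvalues of $\gamma J_rJ_r^\top$ gives $\frac12\mathcal Q\le\mathcal R_N\le2\mathcal Q$, where
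$$
\mathcal Q=e_0^\top(\gamma J_rJ_r^\top+I/N)^{-1}e_0=\min_\theta\Big\{N\|e_0-J_r\theta\|_2^2+\gamma^{-1}\|\theta\|_2^2\Big\}.
$$
To $\theta=(\Delta A,\Delta B)$ associate the supported pair
$$
F_1=\mathcal W(B_0\Delta A)=\tilde B\,\Delta A\,U_SD_S^{1/2},\qquad F_2=\mathcal W(\Delta BA_0)=D_T^{1/2}U_T^\top\Delta B\,\tilde A .
$$
Then $\|e_0-J_r\theta\|_2=\|E\|_F$. Since $\|D_S\|_2=\|D_T\|_2=1$, the maps $\Delta A\mapsto F_1$ and $\Delta B\mapsto F_2$ have norms $\|\tilde B\|_2$ and $\|\tilde A\|_2$. Therefore
$$
\max(\|\tilde A\|_2^2,\|\tilde B\|_2^2)\le\|J_r\|_2^2\le\|\tilde A\|_2^2+\|\tilde B\|_2^2 .
\tag{5}
$$

(i) By (5) and admissibility,
$$
\|F_1D_S^{-1/2}\|_F^2\le\|\Delta A\|_F^2/\gamma,\qquad \|D_T^{-1/2}F_2\|_F^2\le\|\Delta B\|_F^2/\gamma .
$$
The minimizing $\theta$ thus gives $\mathcal C\le\mathcal Q\le2\mathcal R_N$.

(ii) By (5), $\|J_r\|_2^2\le2$. A given supported pair is produced by
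$$
\Delta A=\tilde B^\top F_1D_S^{-1/2}U_S^\top,\qquad \Delta B=U_TD_T^{-1/2}F_2\tilde A^\top .
$$
For this choice, $\|\theta\|_2^2=\mathcal C-N\|E\|_F^2$. Hence $\mathcal R_N\le2\mathcal Q\le4\mathcal C$.

Both matrices of a supported pair have rank at most $r$. Conversely, any such pair is supported by $B_0=U_TD_T^{-1/2}\operatorname{orth}(F_1)$ and $A_0^\top=U_SD_S^{-1/2}\operatorname{orth}(F_2^\top)$. This proves the last assertion of the proposition.

Under the hypothesis of Remark 4.7,
$$
\chi^{-1}\|\mathcal W(\Delta)\|_F^2\le\|J\operatorname{vec}\Delta\|_2^2\le\|\mathcal W(\Delta)\|_F^2 .
$$
The proof of (ii) is unchanged, and that of (i) gives $\mathcal C\le\chi\mathcal Q$. Theorem 4.6 uses the dynamics only through this proposition.

For a convex loss, write $\ell$ for the loss as a function of $\theta$. It has a $2$-Lipschitz gradient, so a step of size $1/2$ satisfies
$$
\ell(\theta_{t+1})-\ell(\theta)\le\|\theta_t-\theta\|_2^2-\|\theta_{t+1}-\theta\|_2^2
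$$
for every $\theta$ [19, Lemma 2.3]. Take $\theta$ as in (ii), sum over $t<N$, and use $\ell(\theta)-\mathcal L(\Delta^\star)\le\frac12\|E\|_F^2$. ∎

### B.2 Proof of Theorem 4.4

**(i)** Let $E_t=\mathcal W(\Delta^\star-\Delta_t)$. Then $E_0=F$, $\|E_t\|_F=\|e_t\|_2$ and $\nabla\mathcal L(\Delta_t)=-U_TD_T^{1/2}E_tD_S^{1/2}U_S^\top$. It follows that
$$
K_t:=E_t-E_{t+1}=\beta_tE_tD_S+D_TE_t\alpha_t,
$$
where $\beta_t=D_T^{1/2}U_T^\top P_tU_TD_T^{1/2}$ and $\alpha_t=D_S^{1/2}U_S^\top Q_tU_SD_S^{1/2}$ have norm at most $1$.

Put $\mu_{ij}=\min(\sigma_j,\tau_i,N)$. Entrywise, $\mu_{ij}|(K_t)_{ij}|\le|(\beta_tE_t)_{ij}|+|(E_t\alpha_t)_{ij}|$, so
$$
\sum_{i,j}\mu_{ij}^2(K_t)_{ij}^2\le4\|E_t\|_F^2 .
\tag{6}
$$
Since $F=E_t+\sum_{s<t}K_s$, Cauchy–Schwarz gives
$$
F_{ij}^2\le2(E_t)_{ij}^2+2t\sum_{s<t}(K_s)_{ij}^2 .
$$
Sum this over $0\le t<h$, where $h=\lceil\mu_{ij}\rceil\le N$. As $h(h-1)\le2\mu_{ij}^2$,
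$$
\mu_{ij}F_{ij}^2\le2\sum_{t<N}(E_t)_{ij}^2+2\mu_{ij}^2\sum_{s<N-1}(K_s)_{ij}^2 .
$$
Summing over $(i,j)$ and using (6) yields $\mathcal M_N\le10\mathcal R_N$.

The dynamics of Section 3.1 have $P_t=\gamma B_0B_0^\top$ and $Q_t=\gamma A_0^\top A_0$, which satisfy the hypothesis by (5). They also have $\operatorname{rank}\mathcal W(\Delta_t)\le2r$, so $\|e_t\|_2\ge\varepsilon_{2r}$ by the Eckart–Young theorem, as in [1].

**(ii)** Let $\rho=N^{1/(2m)}$ and $c_l=\rho^l$. Sweep the best rank-$k$ approximation $\hat F$ of $F$, and use the initialization of Section 5.2. Give entry $(i,j)$ the weight $w_{ij}=\sigma_j$, $\tau_i$ or $N$, according to whether it is assigned to $F_1$, to $F_2$ or to neither. We claim that
$$
w_{ij}\le\rho\min(\sigma_j,\tau_i).
$$
An entry assigned at an odd stage $l$ has $\sigma_j\le c_l=\rho c_{l-1}\le\rho\tau_i$. Even stages are symmetric. An unassigned entry has $\min(\sigma_j,\tau_i)>N/\rho$. This proves the claim.

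For a horizon $N'\le N$, set to zero the columns of $F_1$ with $\sigma_j>N'$ and the rows of $F_2$ with $\tau_i>N'$. The pair is still supported. Put $w'_{ij}=\min(w_{ij},N')$, so that $w'_{ij}\le\rho\min(\sigma_j,\tau_i,N')$.

An entry that is now unassigned contributes $N'F_{ij}^2=w'_{ij}F_{ij}^2$ to $\mathcal C_{N'}$. An entry that is still assigned contributes
$$
w'_{ij}\hat F_{ij}^2+N'(F-\hat F)_{ij}^2\le2w'_{ij}F_{ij}^2+3N'(F-\hat F)_{ij}^2 .
$$
Hence $\mathcal C_{N'}\le2\rho\mathcal M_{N'}+3N'\varepsilon_k^2$, and Proposition 4.3(ii) concludes.

**(iii)** Let $L=2m$ and $\rho=N^{1/(4m)}$. Take $L$ groups of $k$ columns, group $j$ having time scale $\rho^{2j-1}$. Take $L$ groups of $k$ rows, group $i$ having time scale $\rho^{2i}$. For $1\le i,j\le L$, let block $(i,j)$ of $F$ be $\rho^{-(i+j)/2}I_k$. Add one zero row and one zero column of time scale $1$ for normalization. Then $F$ has rank $k$, and
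$$
\mathcal M_N=k\sum_{i=1}^L\Big(\sum_{j\le i}\rho^{j-i-1}+\sum_{j>i}\rho^{i-j}\Big)\le\frac{4mk}{\rho-1}.
$$

Given a pair of rank at most $r$, let $G$ have blocks $G_{ij}=\rho^{(i+j)/2}(F_1)_{ij}$, where subscripts now denote blocks. Then $\operatorname{rank}G\le r$.

- For $j>i$, we have $\|G_{ij}\|_F^2\le\rho^{2j-1}\|(F_1)_{ij}\|_F^2$.
- For $j\le i$, we have $\|G_{ij}-I_k\|_F^2\le2\rho^{2i}\|(F_2)_{ij}\|_F^2+2N\|E_{ij}\|_F^2$.

Summing, and applying the Eckart–Young theorem to $\Theta_L\otimes I_k$,
$$
2\mathcal C\ge\|G-\Theta_L\otimes I_k\|_F^2\ge\frac{Lk-r}{4}\ge\frac{mk}4 .
$$
Therefore $\mathcal R_N^\star(r)\ge mk/16\ge(\rho-1)\mathcal M_N/64$. ∎

### B.3 Proof of Theorem 4.6

**Upper bound.** Sweep $F$ with thresholds attaining $\Gamma_p(\phi_+,\psi_+)$. An entry assigned at an odd stage $l$ has $\sigma_j\le c_l$ and $\tau_i\ge c_{l-1}$, so its weight in the cost is
$$
\sigma_j=c_l\,(M_{c_l})_{jj}\,(M'_{c_{l-1}})_{ii}.
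$$
The cost of this stage is therefore at most
$$
c_l\big\|(M'_{c_{l-1}})^{1/2}U\Sigma V^\top M_{c_l}^{1/2}\big\|_F^2\le c_l\,\phi_+(c_l)\,\psi_+(c_{l-1})\,\|F\|_F^2 .
$$
Even stages are symmetric. The unassigned entries are covered by the bound for stage $p$. Indeed, on them both diagonal factors equal $1$, and their weight is $N=c_p$. The total cost is thus at most $p\,\Gamma_p(\phi_+,\psi_+)\|F\|_F^2$. The transposed sweep gives the same bound with $\Gamma_p(\psi_+,\phi_+)$.

If $p=2m$, either sweep gives ranks at most $mk\le r$, and we take the better one.

If $p=2m+1$, then $r\ge mk+\lceil k/2\rceil$. Write $F=F'+F''$, where $F'$ contains $\lceil k/2\rceil$ singular triples and $F''$ contains the others. Sweep $F'$, apply the transposed sweep to $F''$, and add the two pairs. Both resulting matrices have rank at most $mk+\lceil k/2\rceil$. The estimate above applies to each half, with some diagonal entries of $\Sigma$ set to zero. The cost is a squared norm of $(F_1,F_2,E)$, so the cost of the sum is at most twice the sum of the costs.

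In both cases $\mathcal C_N^\star(r)\le2p\,\Lambda_p(\phi_+,\psi_+)\|F\|_F^2$, and Proposition 4.3 gives the upper bound.

**Lower bound.** We first establish two lemmas. All four profiles are continuous, positive and nonincreasing, and they equal $1$ at $c=1$.

**Lemma B.1.** *Let $\phi,\psi$ be profiles and $\lambda\ge1$. Set $c_0=1$, and let $c_l$ be the largest $c\in[c_{l-1},N]$ with $c\,\phi_l(c)\,\phi_{l-1}(c_{l-1})\le\lambda$. Then $c_p=N$ if and only if $\lambda\ge\Gamma_p(\phi,\psi)$. Moreover, there is a sequence $1=c_0\le\dots\le c_p\le N$ for which all $p$ terms in (1) are at least $\Gamma_p(\phi,\psi)$.*

*Proof.* The recursion is well defined because $c=c_{l-1}$ is feasible. For $l=1$ its value is $1$. For $l\ge2$ its value is at most the previous term, since $\phi_l(c_{l-1})\le\phi_{l-2}(c_{l-2})$.

If $c_p=N$, then $\Gamma_p\le\lambda$ by definition. Conversely, let $\lambda\ge\Gamma_p$ and let $(c_l^*)$ attain (1). Suppose $c_{l-1}\ge c^*_{l-1}$. Then either $c_l^*\le c_{l-1}$, or $c_l^*$ is feasible at stage $l$ by monotonicity. By induction $c_l\ge c_l^*$ for all $l$, so $c_p=N$.

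For the last claim, the constant sequence works if $\Gamma_p\le1$. Otherwise take $1\le\lambda<\Gamma_p$. Then every $c_l$ is below $N$, so by continuity every term equals $\lambda$. Let $\lambda\uparrow\Gamma_p$ and pass to a convergent subsequence. ∎

From now on $\phi=\phi_-$ and $\psi=\psi_-$. Define the test matrices
$$
V_x=M_xV(V^\top M_xV)^{-1},\qquad U_y=M'_yU(U^\top M'_yU)^{-1}.
$$
They satisfy $V^\top V_x=U^\top U_y=I_k$, $V_1=V$ and $U_1=U$.

**Lemma B.2.** *For every pair $(F_1,F_2)$ and all $x,y\in[1,N]$,*
$$
\|U_y^\top F_1V_x\|_F^2\le\frac{\mathcal C}{x\,\phi(x)\,\psi(y)},\qquad 
\|U_y^\top F_1V_x-\Sigma\|_F^2\le\frac{2\,\mathcal C}{y\,\psi(y)\,\phi(x)} .
$$

*Proof.* We have $M_x^2\preceq M_x$ and $M_xD_SM_x\preceq M_x/x$. Hence
$$
\|V_x\|_2^2\le\frac1{\phi(x)},\qquad\|D_S^{1/2}V_x\|_2^2\le\frac1{x\phi(x)},
$$
and likewise for $U_y$, with $D_T$ and $\psi$. The first bound follows from $F_1V_x=(F_1D_S^{-1/2})(D_S^{1/2}V_x)$. For the second, use $U_y^\top FV_x=\Sigma$ and $y\le N$:
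$$
\|U_y^\top(F_2+E)V_x\|_F\le\frac{\|D_T^{-1/2}F_2\|_F+\sqrt N\|E\|_F}{\sqrt{y\,\psi(y)\,\phi(x)}}\le\sqrt{\frac{2\,\mathcal C}{y\,\psi(y)\,\phi(x)}} .\qquad∎
$$

Now fix a pair of rank at most $r$. Let $\lambda=\Lambda_p(\phi,\psi)\le N$ and $m=\lfloor p/2\rfloor$.

**Step 1: choice of thresholds.** We find nondecreasing sequences $x_0,\dots,x_m$ and $y_0,\dots,y_m$ in $[1,N]$ such that
$$
x_j\,\phi(x_j)\,\psi(y_{j-1})\ge\lambda,\qquad y_i\,\psi(y_i)\,\phi(x_i)\ge\lambda\qquad(1\le i,j\le m).
\tag{7}
$$

If $p$ is odd, we may assume by transposition that $\lambda=\Gamma_p(\psi,\phi)$. Apply the last claim of Lemma B.1 to $(\psi,\phi)$, and set $x_j=c_{2j}$ and $y_i=c_{2i+1}$. The second inequality in (7) then also holds for $i=0$. Put $H=\Sigma$.

If $p$ is even, apply the same claim to $(\phi,\psi)$, using $\Gamma_p(\phi,\psi)\ge\lambda$. Set $x_0=1$, $x_j=c_{2j-1}$ for $j\ge1$, and $y_i=c_{2i}$. Put $H=U^\top F_1V$.

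**Step 2: a triangular matrix inside $F_1$.** The block matrix
$$
G=\big(U_{y_i}^\top F_1V_{x_j}\big)_{0\le i,j\le m}=(U_{y_0}\cdots U_{y_m})^\top F_1\,(V_{x_0}\cdots V_{x_m})
$$
has rank at most $r$. Let $G^0$ be $\Theta_{m+1}\otimes\Sigma$ with block $(0,0)$ replaced by $H$.

For $j>i$ we have $\psi(y_i)\ge\psi(y_{j-1})$, and for $j\le i$ we have $\phi(x_j)\ge\phi(x_i)$. By (7) and Lemma B.2, every block of $G-G^0$ therefore has squared Frobenius norm at most $2\mathcal C/\lambda$. When $p$ is even, block $(0,0)$ of this difference is zero by the choice of $H$.

Next, $G^0(\Theta_{m+1}^{-1}\otimes I_k)=\operatorname{Diag}(H,\Sigma,\dots,\Sigma)$, with $m$ copies of $\Sigma$. This block-diagonal matrix is within spectral distance
$$
\delta:=2(m+1)\sqrt{2\mathcal C/\lambda}
$$
of a matrix of rank at most $r$. It thus has at most $r$ singular values larger than $\delta$.

**Step 3: counting ranks.** Suppose that $s_k(F)>3\delta$. By Step 2, $H$ has at most $r-mk$ singular values larger than $\delta$.

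If $p$ is odd, then $H=\Sigma$, so $r\ge(m+1)k$. This contradicts $2r<(p+1)k$.

If $p$ is even, then $U^\top F_1V$ is within $\delta$ of a matrix of rank at most $r-mk$. Since also $\Gamma_p(\psi,\phi)\ge\lambda$, the transposed argument gives the same conclusion for $U^\top F_2V$. Moreover $\|E\|_F\le\sqrt{\mathcal C/N}\le\delta$. Hence
$$
\Sigma=U^\top F_1V+U^\top F_2V+U^\top EV
$$
is within $3\delta$ of a matrix of rank at most $2(r-mk)<k$. This contradicts $s_k(F)>3\delta$.

So $s_k(F)\le3\delta$, which means $\mathcal C\ge\lambda s_k^2(F)/(72(m+1)^2)$. As $m+1\le p$, Proposition 4.3 gives the lower bound. ∎

### B.4 Proof of Theorem 5.1

A bilinear gradient step satisfies exactly
$$
\Delta_{t+1}-\Delta_t=-\gamma B_{t+1}B_t^\top\nabla\mathcal L(\Delta_t)-\gamma\nabla\mathcal L(\Delta_t)A_t^\top A_t .
$$
By (2) and (5), the whitened factors have norm at most $\gamma^{-1/2}$ at all times $t<N$. Theorem 4.4(i) therefore applies and gives $\mathcal R_N\ge\mathcal M_N/10$.

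**Lower bound.** Take
$$
F_1=\mathcal W\big(B_{N-1}(A_{N-1}-A_0)\big),\qquad F_2=\mathcal W\big((B_{N-1}-B_0)A_0\big).
$$
Both have rank at most $r$, and their sum is $\mathcal W(\Delta_{N-1})$. As in B.1(i),
$$
\mathcal C\le N\|e_{N-1}\|_2^2+\gamma\Big(\sum_{t<N-1}\|g_t\|_2\Big)^2 .
$$
By (2), the errors are nonincreasing, so the first term is at most $\mathcal R_N$. Condition (2) also gives $\gamma\|g_t\|_2^2\le2(\|e_t\|_2^2-\|e_{t+1}\|_2^2)$. By Cauchy–Schwarz and summation by parts, the second term is at most
$$
\Big(\sum_{t<N-1}\frac1{t+1}\Big)\sum_{t<N-1}2(t+1)\big(\|e_t\|_2^2-\|e_{t+1}\|_2^2\big)\le2(1+\ln N)\,\mathcal R_N .
$$
Hence $\mathcal R_N^\star(r)\le4\mathcal C\le(12+8\ln N)\mathcal R_N$.

**Upper bound.** Take an initialization as in Proposition 4.3(ii) that supports an optimal pair. With step size $1/4$, the computation in B.1 gives $\mathcal R_N\le8\,\mathcal C_N^\star(r)\le16\,\mathcal R_N^\star(r)$ for the linearized dynamics.

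Start the bilinear dynamics at $(\kappa A_0,\kappa B_0)$ with $\gamma=1/(4\kappa^2)$. Write $A=\kappa A_0+A'/\kappa$ and $B=\kappa B_0+B'/\kappa$. In the variables $(A',B')$, this is gradient descent with step size $1/4$ on
$$
\mathcal L\big(B_0A'+B'A_0+\kappa^{-2}B'A'\big).
$$
Both conditions in (2) are invariant under this change of variables. As $\kappa\to\infty$, the iterates up to time $N$ converge to the linearized ones.

It remains to check stability. In the limit, $\gamma\|J_{A_t,B_t}\|_2^2\le1/2$, and each step decreases the loss by at least $\frac34\gamma\|g_t\|_2^2$. The limiting gradients are $(I-\frac14J_r^\top J_r)^tg_0$, and this matrix is invertible. If $g_0\ne0$, both inequalities in (2) are therefore strict in the limit, and they hold for all large $\kappa$. If $g_0=0$, the run is constant and (2) holds directly. Letting $\kappa\to\infty$ proves the bound. ∎

### B.5 Proof of Proposition 6.1

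(i) By (4), entry $(i,j)$ contributes at least $\frac14F_{ij}^2\min(\sigma_j\tau_i,N)$. Since $\tau_i\ge1$,
$$
4\mathcal R_N\ge\sum_{i,j}F_{ij}^2\min(\sigma_j,N)=N\operatorname{tr}(\Sigma^2V^\top M_NV)\ge N\phi_-(N)\|F\|_F^2 .
$$
The bound with $\psi_-$ is symmetric.

(ii) Let $\lambda=N\min\{\phi_-(N),\psi_-(N)\}\le N$, and take the supported pair of Proposition 4.3(i). Since $\operatorname{col}(F_1)\subset\operatorname{col}(U)$, we have $U_N^\top F_1=U^\top F_1$. Lemma B.2 with $x=1$ and $y=N$ gives
$$
\|U^\top F_1V-\Sigma\|_F\le\sqrt{2\mathcal C/\lambda}.
$$
By transposition, the same holds for $F_2$. Now
$$
-\Sigma=(U^\top F_1V-\Sigma)+(U^\top F_2V-\Sigma)+U^\top EV .
$$
Hence $\|F\|_F^2\le(2\sqrt2+1)^2\,\mathcal C/\lambda\le30\,\mathcal R_N/\lambda$. ∎

### B.6 Proof of Corollary 6.2

By (3), each $\Lambda_p(\phi_\pm,\psi_\pm)$ is within a factor $\omega^2$ of $\Lambda_p(c^{-a},c^{-b})$, which we now compute.

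Let $a_l=a$ for odd $l$ and $a_l=b$ for even $l$. The $l$-th term in (1) is $c_l^{1-a_l}c_{l-1}^{-a_{l-1}}$. Define $z_0=0$ and
$$
(1-a_l)z_l-a_{l-1}z_{l-1}=1 .
$$
Subtracting consecutive equations shows that the increments $d_l=z_l-z_{l-1}$ satisfy
$$
d_1=\frac1{1-a},\qquad d_l=\frac{a_l}{1-a_l}\,d_{l-1}.
$$
In particular, $z_l$ is increasing.

If all terms in (1) are at most $\lambda$, then $\ln c_l\le z_l\ln\lambda$ by induction, so $\lambda\ge N^{1/z_p}$. The thresholds $c_l=N^{z_l/z_p}$ make every term equal to this value. Hence $\Gamma_p(c^{-a},c^{-b})=N^{1/z_p}$.

Finally, $d_1+d_2=1/((1-a)(1-b))$ and $d_{l+2}=q\,d_l$, so
$$
z_{2m}=\frac{1}{(1-a)(1-b)}\sum_{i=0}^{m-1}q^i,\qquad z_{2m+1}=z_{2m}+\frac{q^m}{1-a}.
$$
For even $p$, this expression is symmetric in $a$ and $b$. For odd $p$, the larger of the two values of $\Gamma_p$ is obtained by placing $\min(a,b)$ first. Thus $\Lambda_p(c^{-a},c^{-b})=N^{\zeta_p}$, and Theorem 4.6 concludes. ∎
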